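\documentclass[11pt]{article}
\usepackage[a4paper, margin=27mm]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{Identifiability of norm-constrained factor analysis for mixed continuous and binary variables based on a rank count}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Arai's identifiability theorem for factor analysis of continuous and binary variables whose loading vectors have a common norm.
The observed distribution fixes the off-diagonal entries of the Gram matrix of the loadings, and every diagonal entry increases strictly with the norm.
Two different norms would therefore force one Gram matrix to have full rank.
The argument treats both types of variables at once and applies whenever there are fewer factors than observed variables, whereas the original argument needs fewer factors than binary variables.
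We also show that the theorem as printed fails in two boundary cases: a loading column summing to zero, and as many factors as observed variables.
Our proof covers every other parameter allowed by the original hypotheses.
\end{abstract}

\section{Introduction}
Factor analysis explains the dependence among observed variables by a few latent ones, and its loadings can be interpreted only if the observed distribution determines them.
For data with both continuous and binary components, Arai~\cite{Arai2022, AraiMixed} constructed a factor model with a closed-form likelihood and required all dimensionless loading vectors to have the same unknown length $c$.
Theorem~1 of Ref.~\cite{AraiMixed} asserts that this constraint, together with conventions for rotation and sign, makes the model identifiable.

The main task is to recover $c$.
Earlier arguments obtain it from the smallest eigenvalue of a matrix attached to one type of variable: the correlation matrix for continuous variables~\cite{AraiPLS}, and the Ising interaction matrix for binary variables~\cite{AraiMixed}.
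The only proof for mixed variables that we know of, in Appendix~B of Ref.~\cite{AraiMixed}, passes through the binary case.
It consequently assumes fewer factors than binary variables, although the theorem is stated without this restriction.

This paper has two aims.
The first is a simpler proof, in which $c$ is identified by a rank count on all the variables together.
This removes both the preliminary binary case and the restriction that comes with it.
The second is to settle the exact range of the theorem.
The printed statement is false in two boundary cases, and we show that these are its only exceptions.

Section~\ref{sec:fa} describes the model, states the results and compares the proof with earlier ones.
Section~\ref{sec:examples} checks the results on small examples, and Sec.~\ref{sec:conclusion} concludes.
Appendix~\ref{sec:proof} contains the entire proof of identifiability, and Appendix~\ref{sec:boundary} treats the exceptions.

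\section{Norm-constrained factor analysis for mixed-type variables} \label{sec:fa}
Our notation is that of Theorem~1 of Ref.~\cite{AraiMixed}; in particular, $q$ is the number of latent dimensions.

\subsection{Summary of the model}
Let $\mathbf{x} \in \mathbb{R}^{p_x}$ and $\mathbf{y} \in \{0,1\}^{p_y}$ be the observed variables, put $n = p_x + p_y$, and let $1 \le q \le n$.
Either type of variable may be absent.
A parameter $\theta = (\bm{\mu}_x, \Psi, W, \mathbf{b}, G)$ consists of vectors $\bm{\mu}_x \in \mathbb{R}^{p_x}$ and $\mathbf{b} \in \mathbb{R}^{p_y}$, a matrix $\Psi = \diag(\psi_1, \dots, \psi_{p_x})$ with all $\psi_i > 0$, and loading matrices $W \in \mathbb{R}^{p_x \times q}$ and $G \in \mathbb{R}^{p_y \times q}$.
The observed distribution is
\begin{align}
    p(\mathbf{x}, \mathbf{y}) &= \pi(\mathbf{y}) \, \mathcal{N}(\mathbf{x} \mid \bm{\mu}_x + W G^T \mathbf{y}, \Sigma_x), \qquad \Sigma_x = \Psi + W W^T, \label{eq:model} \\
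    \pi(\mathbf{y}) &= \frac{1}{Z} \exp \Bigl( \mathbf{b}^T \mathbf{y} + \frac{1}{2} \mathbf{y}^T G G^T \mathbf{y} \Bigr), \label{eq:ising}
\end{align}
where $Z$ normalizes $\pi$.
Since $y_i^2 = y_i$, the exponent equals $\frac{1}{2} \mathbf{y}^T \Sigma_y \mathbf{y}$ with $\Sigma_y = 2 \diag(\mathbf{b}) + G G^T$, which is the form used in the original theorem.

We stack the loadings in two ways, without and with scaling:
\begin{align}
    L = \begin{bmatrix} W \\ G \end{bmatrix}, \qquad
    M = \begin{bmatrix} \Psi^{-1/2} W \\ G \end{bmatrix} = \diag(\Psi^{-1/2}, I) \, L. \label{eq:LM}
\end{align}
Let $\mathbf{m}_j$ be the $j$th column of $M$, and let $s_j = \sum_{i=1}^n [M]_{ij}$.
We call $\theta$ \emph{admissible} if it satisfies the hypotheses of Arai's theorem:
\begin{itemize}
    \item[(N)] all rows of $M$ have the same Euclidean norm $c$;
    \item[(R)] $M^T M = \diag(\omega_1^2, \dots, \omega_q^2)$ with $\omega_1 > \dots > \omega_q > 0$;
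    \item[(S)] $s_j \ge 0$ for $j = 1, \dots, q$.
\end{itemize}
The numbers $c$ and $\omega_j$ depend on $\theta$.
The column sums $s_j$ are called row sums in Ref.~\cite{AraiMixed}; condition (S) is the inequality displayed there.

\subsection{Identifiability}
We call an admissible parameter \emph{identifiable} if no other admissible parameter of the same dimensions has the same observed distribution.
Primes mark the quantities belonging to a second parameter $\theta'$.

\begin{theorem} \label{theorem:1}
    Let $\theta$ and $\theta'$ be admissible parameters with the same observed distribution.
    \begin{itemize}
        \item[\upshape (a)] If $q < n$, then $c' = c$.
        \item[\upshape (b)] For any $q \le n$, if $c' = c$, then $(\bm{\mu}_x', \Psi', \mathbf{b}') = (\bm{\mu}_x, \Psi, \mathbf{b})$ and $\mathbf{m}_j' = \pm \mathbf{m}_j$ for every $j$, with the plus sign whenever $s_j > 0$.
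    \end{itemize}
    In particular, $\theta$ is identifiable if $q < n$ and all $s_j$ are positive.
\end{theorem}

Appendix~\ref{sec:proof} gives the proof.
The statement in Ref.~\cite{AraiMixed} claims identifiability also when $q = n$ or some $s_j$ vanishes.
The next proposition, proved in Appendix~\ref{sec:boundary}, shows that the claim is false at every such parameter.

\begin{proposition} \label{proposition:1}
    If $\theta$ is admissible, and $q = n$ or some $s_j = 0$, then $\theta$ is not identifiable.
\end{proposition}

Thus Theorem~\ref{theorem:1} gives the original conclusion at exactly the parameters where it is true.
The sign exception is easily removed: when $s_j = 0$, require the first nonzero entry of $\mathbf{m}_j$ to be positive.
No distribution is lost, and the whole model becomes identifiable for every $q < n$.
If $c$ is regarded as a constant fixed in advance, part~(b) covers $q = n$ as well.

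\subsection{Relation to earlier proofs}
The proof in Ref.~\cite{AraiMixed} starts with the binary model.
It invokes the identifiability of minimal exponential families and then diagonalizes $G G^T - c^2 I$ to show that its smallest eigenvalue is $-c^2$.
This requires $G G^T$ to be singular, which is why $q < p_y$ is assumed.
The proof then invokes the identifiability of the location model, assembles $M M^T$, and recovers $M$ from its spectral decomposition.
Applying the continuous argument of Ref.~\cite{AraiPLS} to $\Sigma_x$ would add the range $q < p_x$, but would still leave out $\max(p_x, p_y) \le q < n$.

Our rank count grows out of these smallest-eigenvalue arguments, which also rest on rank deficiency.
The simplification is to compare two values of $c$ instead of computing one, and to do so on the unscaled matrix $L L^T$.
Its off-diagonal entries are known before $c$ is, unlike those of $M M^T$.
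It does not matter that its continuous and binary diagonal entries are different functions of $c$, because both are increasing.
The purely binary and purely continuous models are then special cases of one proof.

The other ingredients are standard.
The effect of diagonal entries on rank is the classical communality problem~\cite{Guttman1958}.
The freedom to shift the diagonal of an Ising interaction matrix, which we use in Appendix~\ref{sec:boundary}, is familiar from its latent variable representations~\cite{Kruis2016, Epskamp2016}.
Recovering $M$ from $M M^T$ under (R) is the usual way to fix the rotation~\cite{Anderson1956}.
This last step is the same as Lemma~2 of Ref.~\cite{AraiMixed}, apart from the treatment of zero sums, and we include its proof.

\section{Validation with exact examples} \label{sec:examples}
The following examples can be checked by hand and are not needed for the proofs.
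In all of them $\bm{\mu}_x = \mathbf{0}$.

\subsection{Identification that needs both types of variables}
Let $p_x = p_y = q = 1$ and $M = (c, c)^T$.
The conditional variance $\Sigma_x = (1 + c^2) \psi$ and the log odds $b + c^2/2$ say nothing about $c$, since $\psi$ and $b$ are free.
However, the mean shift $W G = c^2 \sqrt{\psi}$ satisfies
\begin{align}
    \frac{(W G)^2}{\Sigma_x} = \frac{c^4}{1 + c^2},
\end{align}
and the right-hand side is strictly increasing in $c > 0$.
So $c$ is determined, although no argument confined to one type of variable can find it.
The sampling experiment in Sec.~3.3 of Ref.~\cite{AraiMixed}, with $p_x = p_y = 5$ and $q = 6$, also lies in the range $\max(p_x, p_y) \le q < n$.

\subsection{The two boundary cases}
Let $p_x = p_y = 2$, $q = 1$, $\Psi = I$, $\mathbf{b} = \mathbf{0}$ and $W = G = (1, -1)^T$.
This parameter is admissible with $s_1 = 0$.
Replacing $(W, G)$ by $(-W, -G)$ gives another admissible parameter with the same distribution.

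Next let $p_x = p_y = 1$ and $q = n = 2$, and consider
\begin{align*}
    \psi &= 9, & W &= (3\sqrt{2}, \, 3), & G &= (\sqrt{2}, \, -1), & b &= -3/2, \\
    \psi' &= 1, & W' &= (\sqrt{19}, \, 4), & G' &= (\sqrt{19}, \, -4), & b' &= -35/2.
\end{align*}
Both parameters are admissible, with $c^2 = 3$, $M^T M = \diag(4, 2)$ and $c'^2 = 35$, $M'^T M' = \diag(38, 32)$.
Under both, $y$ is a fair coin and $x$ given $y$ is normal with mean $3y$ and variance $36$.
Here even the unique variance is undetermined, so the failure is more than an ambiguity of sign.

\section{Conclusions} \label{sec:conclusion}
Once the observed distribution is given, the norm constraint allows the diagonal entries of the Gram matrix of the loadings only to rise or fall together.
At most one common norm is therefore compatible with having fewer factors than observed variables.
This observation proves Arai's theorem for continuous, binary and mixed data in one argument.
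Under the original hypotheses, a parameter is identifiable if and only if $q < p_x + p_y$ and no column of $M$ sums to zero.

\appendix

\section{Proof of the identifiability} \label{sec:proof}
We first read off what the distribution determines.
Every $\pi(\mathbf{y})$ is positive, so the conditional normal laws in Eq.~(\ref{eq:model}) at $\mathbf{y} = \mathbf{0}$ and at the unit vectors $\mathbf{y} = \mathbf{e}_i$ determine $\bm{\mu}_x$, $\Sigma_x$ and $W G^T$.
Equations~(\ref{eq:model}) and (\ref{eq:ising}) and condition (N) also give
\begin{gather}
    [G G^T]_{ij} = \log \frac{\pi(\mathbf{e}_i + \mathbf{e}_j) \, \pi(\mathbf{0})}{\pi(\mathbf{e}_i) \, \pi(\mathbf{e}_j)} \qquad (i \ne j), \notag \\
    \psi_i = \frac{[\Sigma_x]_{ii}}{1 + c^2}, \qquad
    b_i = \log \frac{\pi(\mathbf{e}_i)}{\pi(\mathbf{0})} - \frac{c^2}{2}. \label{eq:psib}
\end{gather}
As $W W^T$ agrees with $\Sigma_x$ off the diagonal, the distribution determines every off-diagonal entry of $L L^T$.
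By (N), the diagonal entries of $L L^T$ are
\begin{align}
    \frac{c^2}{1 + c^2} [\Sigma_x]_{ii} \quad \text{(continuous variables)}, \qquad
    c^2 \quad \text{(binary variables)}, \label{eq:diagonal}
\end{align}
and for the given $\Sigma_x$ each is strictly increasing in $c \ge 0$.

\medskip\noindent\textbf{Part (a).}
Suppose $c \ne c'$, say $c > c'$.
Then
\begin{align}
    L L^T = L' L'^T + D,
\end{align}
where $D$ is diagonal with positive diagonal entries.
The right-hand side is positive definite, so it has rank $n$.
The left-hand side has rank at most $q < n$, a contradiction.

\medskip\noindent\textbf{Part (b).}
We already have $\bm{\mu}_x' = \bm{\mu}_x$.
If $c' = c$, Eqs.~(\ref{eq:psib}) and (\ref{eq:diagonal}) give $\Psi' = \Psi$, $\mathbf{b}' = \mathbf{b}$ and $L' L'^T = L L^T$, and hence $M' M'^T = M M^T$ by Eq.~(\ref{eq:LM}).
By (R), the matrix $M M^T = \sum_j \mathbf{m}_j \mathbf{m}_j^T$ multiplies $\mathbf{m}_j$ by $\omega_j^2$ and vanishes on the orthogonal complement of the columns.
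Its $j$th largest eigenvalue is therefore $\omega_j^2$, this eigenvalue is simple, and $\pm \mathbf{m}_j$ are its only eigenvectors of length $\omega_j$.
The same description applies to $\mathbf{m}_j'$, so $\mathbf{m}_j' = \pm \mathbf{m}_j$.
If $s_j > 0$, condition (S) for $\theta'$ excludes the minus sign.

Finally, $\Psi$ and $M$ determine $W$ and $G$, which gives the last assertion of Theorem~\ref{theorem:1}. \qed

\section{Proof of the nonidentifiability in the boundary cases} \label{sec:boundary}
Here we prove Proposition~\ref{proposition:1}, which serves only to show that Theorem~\ref{theorem:1} cannot be extended.

\subsection{A vanishing column sum}
If $s_j = 0$, reverse the sign of the $j$th column of $L$.
This changes the parameter, because $\omega_j > 0$.
It preserves (N), (R) and (S), and it preserves $L L^T$ and hence the distribution.

\subsection{As many factors as observed variables}
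It remains to treat $q = n$ with all $s_j > 0$.
For $t > 0$ define
\begin{align*}
    \Psi_t &= \frac{1 + c^2}{1 + t^2} \Psi, &
    K_t &= L L^T + \diag \bigl( \Psi - \Psi_t, \, (t^2 - c^2) I \bigr), \\
    \mathbf{b}_t &= \mathbf{b} - \frac{t^2 - c^2}{2} \mathbf{1}, &
    A_t &= \diag(\Psi_t^{-1/2}, I) \, K_t \, \diag(\Psi_t^{-1/2}, I),
\end{align*}
where $\mathbf{1}$ is the vector of ones.
The diagonal entries of $K_t$ are $(1 + c^2) \psi_i - [\Psi_t]_{ii} = t^2 [\Psi_t]_{ii}$ for continuous variables and $t^2$ for binary variables.
Thus every diagonal entry of $A_t$ is $t^2$.

The symmetric matrix $A_t$ depends smoothly on $t$, and $A_c = M M^T$ has $n$ distinct positive eigenvalues $\omega_j^2$ with unit eigenvectors $\mathbf{m}_j / \omega_j$.
By the implicit function theorem, these simple eigenvalues and unit eigenvectors extend continuously to eigenvalues $\lambda_j(t)$ and unit eigenvectors $\mathbf{u}_j(t)$ of $A_t$ for $t$ near $c$.
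For $t$ close enough to $c$, we still have $\lambda_1(t) > \dots > \lambda_n(t) > 0$, and the entries of each $\mathbf{u}_j(t)$ still have a positive sum.
The matrix $M_t$ with columns $\sqrt{\lambda_j(t)} \, \mathbf{u}_j(t)$ then satisfies (R) and (S).
It also satisfies (N) with norm $t$, because $M_t M_t^T = A_t$.

Let $W_t$ and $G_t$ be the upper and lower blocks of $L_t = \diag(\Psi_t^{1/2}, I) \, M_t$.
Then $\theta_t = (\bm{\mu}_x, \Psi_t, W_t, \mathbf{b}_t, G_t)$ is admissible, and $L_t L_t^T = K_t$ reads
\begin{align}
    \Psi_t + W_t W_t^T = \Sigma_x, \qquad
    W_t G_t^T = W G^T, \qquad
    G_t G_t^T = G G^T + (t^2 - c^2) I.
\end{align}
Since $\mathbf{y}^T \mathbf{y} = \mathbf{1}^T \mathbf{y}$, the changes in $\mathbf{b}$ and $G G^T$ cancel in Eq.~(\ref{eq:ising}).
All the parameters $\theta_t$ therefore have the same distribution as $\theta$, and they are distinct because their row norms $t$ are distinct. \qed

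\end{document}
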